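\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\last}{\operatorname{last}}

\title{Cyclic Analysis of Multicore LRU:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several cores share a cache, a miss delays one core while the others move on. Requests that are close together in the input may therefore be served far apart in time. Kamali and Xu state that, in this setting, Least-Recently-Used (LRU) is strictly better than every other lazy algorithm under cyclic analysis on inputs with locality of reference.

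We show that this theorem is false as stated. For every number of cores $p\ge2$, every cache size $k\ge\max\{3,p\}$ and every fetch delay $\tau\ge2$, given at least $k+p-1$ pages, there is a locality function for which even the non-strict comparison fails.

We then prove a corrected theorem, in which locality is measured on the schedule that each algorithm generates, so that the set of local inputs depends on the algorithm. In this sense LRU is no worse than any deterministic lazy algorithm, for every locality function. The advantage is not always strict, and we give a sufficient condition for strictness. The proof is a single exchange argument on finite sets. For one core, it also yields the known non-strict theorem under the original definition of locality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Competitive analysis says little about which eviction policy a shared cache should use. In the free-interleaving model, where a core waits during a fetch while the other cores proceed, LRU is not competitive~\cite{LS12}, and neither is any other lazy algorithm~\cite{KX20}. One is thus led to compare online algorithms with each other.

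\head{Direct comparison of algorithms.}
Bijective analysis~\cite{ADL07} does so by pairing inputs of equal length. Angelopoulos and Schweitzer~\cite{AS13} proved that, for one core, LRU is optimal under this measure on inputs with locality in the sense of Albers, Favrholdt and Giel~\cite{AFG05}. Kamali and Xu~\cite{KX21} introduced \defn{cyclic analysis}, which may pair inputs of different lengths. Their main theorem~\cite[Theorem~5.2]{KX21} asserts that
\begin{equation}\label{eq:claim}
\LRU\prec^f\A\quad\text{for every other lazy multicore algorithm }\A,
\end{equation}
where $f$ bounds the number of distinct pages in a window of the input. Their argument builds a surjection between infinite sets of inputs in four cases, tracks the cache states, and then converts the surjection into a bijection.

\subsection{Contributions}
Our aim is a simple proof of the advantage of LRU. We do not prove~\eqref{eq:claim} as stated, because it is false. We refute it and give a short proof of a corrected statement.

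\head{A counterexample.}
For two or more cores, and under the mild conditions of Theorem~\ref{thm:counter}, we give a linear $f$ and a lazy $\A$ for which even $\LRU\preceq^f\A$ fails. The example applies to every tie-breaking rule for LRU, and its request sequences can be arbitrarily long.

\head{A corrected theorem.}
The example exploits the difference between position in the input and time of service. We remove that difference by taking a window to be a run of timesteps. We prove that, for every vector of finishing times, LRU has at least as many local schedules as any deterministic lazy algorithm (Theorem~\ref{thm:main}). This gives the bijection that cyclic analysis asks for, between the inputs that are local for LRU and those that are local for its competitor. The comparison is strict under an explicit condition (Theorem~\ref{thm:strict}). For one core, the same arguments work with the original definition of locality (Theorem~\ref{thm:single}).

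The proof counts schedules of a fixed shape, so no request is ever inserted or deleted and no core is shifted in time. It changes one cached page at a time, and renames the future according to recency rank. This renaming always preserves locality, so one map suffices. We use no result of earlier papers.

\head{Map.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:cyclic} turns cyclic analysis into counting. Section~\ref{sec:counter} gives the counterexample. Section~\ref{sec:lru}, which does not depend on it, proves the positive results. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition}\label{sec:model}

We work in the model of~\cite{KX21}. There are $p$ cores $P_1,\dots,P_p$, a finite universe $U$ of pages, an initially empty cache of size $k\ge p$, and an integer fetch delay $\tau\ge2$.

\head{Serving inputs.}
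An \defn{input} $\R=(\R_1,\dots,\R_p)$ gives each core a finite nonempty sequence of requests. All cores begin at timestep~1, and each issues its next request in the timestep after the previous one is completed. A page is \defn{held} if it is in the cache or is being fetched. A request to a cached page is a hit and takes one timestep. A request at time $t$ to a page that is not held starts a fetch, which occupies a cache slot and lasts through time $t+\tau-1$. Any core that requests this page during the fetch also serves it through time $t+\tau-1$. The cost $\A(\R)$ of an algorithm $\A$ is its \defn{total time}, the sum of the finishing times of the cores.

\head{Algorithms.}
Algorithms are deterministic and online, and they read the requests of a timestep in parallel. A \defn{lazy} algorithm evicts only as many pages as are needed to make room for new fetches. It never evicts a page that is being served, as a hit or a fetch, in the current timestep. LRU is the lazy algorithm that evicts the pages last served longest ago, where a page counts as served throughout its fetch. It may break ties by any deterministic online rule. By induction on time, every page that LRU holds was served at least as recently as every page that it does not hold.

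\head{Locality of reference.}
In~\cite{KX21}, a \defn{window} of size $w$ consists of $w$ consecutive requests from each core. An input is \defn{consistent} with $f$ if, for every $w$, each such window has at most $f(w)$ distinct pages. Let $\I^f$ be the set of these inputs. We call $f$ \defn{admissible} if it meets the requirements made there: it is increasing and concave, $f(1)=p$, and it skips no integer value. Our positive results need only $f\ge1$, which we assume throughout.

\section{Cyclic analysis as counting}\label{sec:cyclic}

\begin{definition}[Cyclic analysis~\cite{KX21}]
We write $\A\preceq^f\B$ if some bijection $\pi$ of $\I^f$ satisfies $\A(\R)\le\B(\pi(\R))$ for all $\R\in\I^f$. We write $\A\prec^f\B$ if, in addition, $\B\preceq^f\A$ fails.
\end{definition}

Each request takes at least one timestep, so only finitely many inputs fit within a given total time. Hence the following lemma applies.

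\begin{lemma}\label{lem:count}
Let $X$ and $Y$ be infinite sets with positive integer costs. Suppose that, for each $B$, the subsets $X_{\le B}$ and $Y_{\le B}$ of elements of cost at most $B$ are finite. If $|X_{\le B}|\ge|Y_{\le B}|$ for all $B$, then some bijection $X\to Y$ never decreases cost. Otherwise, no surjection $X\to Y$ has this property.
\end{lemma}

\begin{proof}
In the first case, sort both sets by cost and match them in order. For the second, a surjection that never decreases cost must cover $Y_{\le B}$ with elements of $X_{\le B}$.
\end{proof}

\section{A counterexample for multicore caching}\label{sec:counter}

The idea is to let one core run far ahead of another. The last request of the fast core then restricts what the slow core may request much later, and LRU takes no account of this.

\begin{theorem}\label{thm:counter}
Let $p\ge2$, $k\ge\max\{3,p\}$, $\tau\ge2$ and $|U|\ge k+p-1$. Let $f$ be the admissible function $f(w)=w+p-1$. However LRU breaks ties, there is a lazy algorithm $\A$ for which $\LRU\preceq^f\A$ fails.
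\end{theorem}

\begin{proof}
Take distinct pages $a,z_1,\dots,z_k$ and $b_3,\dots,b_p$. Let $m\ge2k+2\tau+2$ and $n=2km$. For a possibly empty sequence $v$, define the input $\R(v)$ by
\[
\R_1=(a\,z_1\,a\,z_2\cdots a\,z_k)^m\,v,\qquad
\R_2=a^n z_1,\qquad
\R_i=b_i^{\,n+1}\quad(3\le i\le p).
\]
We call the $m$ repeated blocks of $\R_1$ rounds.

\head{Under LRU, $P_1$ serves its last round alone.}
An immediately repeated request is a hit, so all other cores finish by time $n+2\tau$. A round contains $k+1$ distinct pages, so a fetch of one of them starts during the round. After timestep~1, the other cores start at most one fetch in total, namely that of $z_1$. Thus, in all rounds but at most one, $P_1$ spends $\tau\ge2$ timesteps on some request. Its first $m-1$ rounds therefore take at least $2k(m-1)+(m-2)\ge n+2\tau$ timesteps.

\head{The algorithm $\A$.}
When $P_1$ requests $z_k$ in the last round, LRU consequently holds $a,z_1,\dots,z_{k-1}$. It evicts $z_1$, the unique least recent of these. Let $\A$ follow the LRU policy with one exception: if everything it has seen is exactly this execution up to this request, it evicts $z_2$. Then $\A$ is online and lazy. The other cores have already finished, so the exception occurs only on the inputs $\R(v)$. After the last round,
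\[
\LRU\text{ holds }\{a,z_2,z_3,\dots,z_k\},\qquad
\A\text{ holds }\{a,z_1,z_3,\dots,z_k\}.
\]
Let $B-1$ be the common cost of $\R(v)$ for empty $v$. An algorithm serves $\R(v)$ within total time $B$ exactly when $v$ is empty or is a single page of its set above. So the two algorithms serve the same inputs within total time $B$, except that only $\A$ does so for $\R(z_1)$, and only LRU does so for $\R(z_2)$.

\head{Only $\R(z_1)$ is consistent.}
A window of size $1$ has at most $p$ pages. Consider a window of $\R(z_1)$ of size $w\ge2$. The cores other than $P_1$ use only the $p$ pages $a,z_1,b_3,\dots,b_p$. Any two consecutive requests of $P_1$ include $a$ or $z_1$, so $P_1$ adds at most $w-1$ further pages. Hence $\R(z_1)\in\I^f$. In $\R(z_2)$, positions $n$ and $n+1$ of the $p$ sequences contain $z_k,z_2,a,z_1,b_3,\dots,b_p$. These are $p+2>f(2)$ pages, so $\R(z_2)\notin\I^f$.

It follows that
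\[
|\{\R\in\I^f:\A(\R)\le B\}|=|\{\R\in\I^f:\LRU(\R)\le B\}|+1,
\]
and Lemma~\ref{lem:count} completes the proof.
\end{proof}

The proof is valid whether or not the $p$ runs of a window must start at the same index. Since $m$ can be arbitrarily large, it also survives any lower bound on the lengths of the sequences. By Lemma~\ref{lem:count}, it refutes the surjective version of the claim~\cite[Theorem~5.1]{KX21} as well.

\head{Where the earlier argument fails.}
Lemma~5.1 of~\cite{KX21} concerns a consistent input and a time at which a page $\beta$ has been served more recently than a page $\delta$. It asserts that if interchanging the two pages in the unserved requests destroys consistency, then $\beta$ is among those requests. Take $\R(z_1)$ at the end of the last round, with $\beta=z_2$ and $\delta=z_1$. The interchange gives the inconsistent input $\R(z_2)$, but the only unserved request is $\delta$.

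\section{Advantage of LRU on schedules with locality}\label{sec:lru}

We first describe which arrays of pages are schedules of a given algorithm. We then show that holding a more recent page in place of a less recent one cannot reduce the number of local schedules, provided that LRU is followed afterwards.

\subsection{Preliminaries}

A \defn{table} $S$ of \defn{shape} $T=(T_1,\dots,T_p)$ has $p$ rows, where row $i$ is a sequence of $T_i$ pages. Column $t$ consists of the $t$-th entries of the rows that have one. The \defn{history} $S_{<t}$ of column $t$ consists of the columns before it. We write $[g]$ for the set of pages in a block $g$ of columns, and $\last_h(z)$ for the index of the last column of $h$ that contains $z$, or $0$ if there is none.

\begin{definition}[Schedules with locality]
The \defn{schedule} of an input under $\A$ is the table whose entry $(i,t)$ is the page that $P_i$ serves at time $t$. A table is \defn{local} if, for every $w$, any $w$ consecutive columns contain at most $f(w)$ distinct pages. Let $\J^f_\A$ be the set of inputs whose schedule under $\A$ is local.
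\end{definition}

The shape of a schedule is its vector of finishing times, so the shape determines the cost.

\head{Recognizing schedules.}
A page $z$ in column $t$ \defn{lingers at $t$} if every row that has $z$ at some time $s$ with $t\le s\le t+\tau-1$ has $z$ at all times $s,\dots,t+\tau-1$. This is the pattern that a fetch started at time $t$ leaves in a schedule. Let $D_t(S)$ be the set of pages in column $t$ that do not linger at $t$. It depends only on the columns from $t$ onward.

The \defn{recency list} $\Lambda(h)$ is obtained from a fixed ordering of $U$ by reading $h$ column by column, each column in core order, and moving every page read to the front. Let $L(h)$ be the set of its first $\min\{k,|[h]|\}$ pages.

A \defn{rule} $C$ assigns to each history $h$ a set $C(h)\subseteq[h]$ of size $\min\{k,|[h]|\}$ that contains the pages of the last column of $h$. For example, $L$ is a rule. A lazy algorithm $\A$ also gives a rule: let $C_\A(h)$ be the set that $\A$ holds after generating the columns $h$, and put $C_\A(h)=L(h)$ if it never generates them. A table $S$ \defn{obeys} $C$ if
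\begin{equation}\label{eq:obey}
D_s(S)\subseteq C(S_{<s})\quad\text{for every column }s.
\end{equation}

\begin{lemma}\label{lem:sched}
For a lazy algorithm $\A$, taking schedules is a bijection from the inputs to the tables that obey $C_\A$.
\end{lemma}

\begin{proof}
A page that is served at time $s$ and was not held before starts a fetch, and so it lingers at $s$. Thus schedules obey $C_\A$.

Conversely, let $S$ obey $C_\A$. To generate $S$, a core that is ready for a new request at time $t$ must request the $t$-th entry of its row, or stop if the row has ended. This determines a unique input. Suppose that its schedule agrees with $S$ before time $t$. The ready cores agree with $S$ at time $t$ by construction. Any other unfinished core is waiting for a page $z$ whose fetch began at a time $s<t\le s+\tau-1$. Then $z\notin C_\A(S_{<s})$, so $z$ lingers at $s$ in $S$. The row of this core has $z$ at time $t-1$, and hence at time $t$. By induction, the schedule is $S$.
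\end{proof}

\subsection{Exchanging one page}

Fix a history $h$ and distinct pages $x,y$. Consider a table $S=h\,c\,u$, where $c$ is a single column and $u$ may be empty. Let $c'$ be $c$ with $x$ and $y$ interchanged. Let $\rho$ be the permutation of $U$ that carries $\Lambda(hc)$ to $\Lambda(hc')$, position by position. Define
\[
\Phi(S)=h\,c'\,\rho(u).
\]
The map $\Phi$ preserves shape. It is injective, because $c'$ determines $c$ and hence $\rho$. The pages of $c$ and $c'$ head the two lists in corresponding order, so $\rho$ acts on $[c]$ as the interchange of $x$ and $y$, that is, $\rho(c)=c'$. Moving a page to the front commutes with renaming, so
\begin{equation}\label{eq:list}
\Lambda(h\,c'\rho(v))=\rho(\Lambda(h\,c\,v))\quad\text{for every prefix $v$ of $u$}.
\end{equation}

\begin{lemma}\label{lem:local}
If $S$ is local, $x\in[c]$ and $\last_h(y)\ge\last_h(x)$, then $\Phi(S)$ is local.
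\end{lemma}

\begin{proof}
A block of consecutive columns within $h$ is unchanged, and one within $cu$ is only renamed. Any other block has the form $gcv$, where $g$ is a suffix of $h$ and $v$ is a prefix of $u$. We have $|[gc']|\le|[gc]|$. Indeed, either $y\in[c]$ and $[c']=[c]$, or else $y$ replaces $x$ in $[c]$, and $x\in[g]$ implies $y\in[g]$. The sets $[gc']$ and $[gc]$ are initial segments of $\Lambda(hc')$ and $\Lambda(hc)$, respectively, so $[gc']\subseteq\rho([gc])$. Therefore $[gc'\rho(v)]\subseteq\rho([gcv])$.
\end{proof}

Now fix a shape $T$, and consider only the finitely many tables of this shape and their histories. Let $F(C)$ be the set of local tables that obey $C$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $C$ be a rule that agrees with $L$ on all histories longer than $h$. Let $x\in C(h)$ and $y\notin C(h)$ satisfy $\last_h(y)\ge\last_h(x)$. Obtain $C'$ from $C$ by replacing $x$ with $y$ in the single set $C(h)$. Then $C'$ is a rule, and $\Phi$ maps $F(C)\setminus F(C')$ into $F(C')\setminus F(C)$. In particular, $|F(C)|\le|F(C')|$.
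\end{lemma}

\begin{proof}
Since $x$ occurs in $h$, so does $y$. Since $y$ is not in the last column of $h$, neither is $x$. Hence $C'$ is a rule. Also $|[h]|>k$, because $C(h)$ omits $y$.

Let $S\in F(C)\setminus F(C')$. Then $S=hcu$ and $x\in D_t(S)$, where $t$ is the index of $c$. The table $S'=\Phi(S)=h\,\rho(cu)$ is local by Lemma~\ref{lem:local}, and $D_s(S')=\rho(D_s(S))$ for $s\ge t$. We check~\eqref{eq:obey} for $S'$ and $C'$.

\head{Columns $s>t$.}
Both rules select the first $k$ pages of the recency list. By~\eqref{eq:list}, both sides of~\eqref{eq:obey} are renamed by $\rho$.

\head{Column $t$.}
The set $D_t(S')$ is $D_t(S)$ with $x$ replaced by $y$. It is contained in $C'(h)$ and not in $C(h)$. In particular, $S'\notin F(C)$.

\head{Columns $s<t$.}
Let $z$ be a page of column $s$ outside $C'(S'_{<s})=C(S_{<s})$. It lingers at $s$ in $S$, and we need the same in $S'$. If $s+\tau-1<t$, the relevant columns are unchanged. Otherwise $z$ occurs both in the last column of $h$ and in $c$. The first fact gives $z\ne x,y$, and the second then gives $\rho(z)=z$. So $z$ occupies the same cells in $S$ and $S'$.
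\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge p\ge1$, $\tau\ge2$ and $f\ge1$, and let $\A$ be a deterministic lazy algorithm. For every shape, LRU with any tie-breaking rule has at least as many local schedules as $\A$. Consequently, there is a bijection $\pi:\J^f_\LRU\to\J^f_\A$ with $\LRU(\R)\le\A(\pi(\R))$ for all $\R\in\J^f_\LRU$.
\end{theorem}

\begin{proof}
Start with $C=C_\A$. While $C\ne L$, take a longest history $h$ on which they differ, and choose $x\in C(h)\setminus L(h)$ and $y\in L(h)\setminus C(h)$. Then $y$ precedes $x$ in $\Lambda(h)$, so Lemma~\ref{lem:exchange} applies, and we replace $C$ by $C'$. Each step reduces $\sum_h|C(h)\setminus L(h)|$. Hence the process ends, and $|F(C_\A)|\le|F(L)|$.

If we start with $C_\LRU$, then at each step LRU holds $x$ and not $y$ after $h$, so $\last_h(x)\ge\last_h(y)$ as well. The lemma then applies in both directions, and $|F(C_\LRU)|=|F(L)|$. By Lemma~\ref{lem:sched}, this proves the first claim.

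For the second, sum over the shapes with $T_1+\dots+T_p\le B$ and apply Lemma~\ref{lem:count}. Both sets of inputs are infinite, since they contain every input that uses just one page.
\end{proof}

\subsection{Strict advantage}

Strictness requires a further hypothesis. If $f(w)=pw$, then every table is local and Lemma~\ref{lem:local} is not needed. Every exchange can then be reversed, so all lazy algorithms are equivalent, in agreement with~\cite[Proposition~A.1]{KX21}. It suffices, however, that $\A$ sometimes keeps a page that locality forbids while lacking one that it permits.

\begin{theorem}\label{thm:strict}
In the setting of Theorem~\ref{thm:main}, let $h$ be a complete schedule of $\A$, after which $\A$ holds $x$ and not $y$. Suppose that $c$ is a column of held pages such that $hc$ is a table that is not local, but becomes local when $x$ is replaced by $y$ in $c$. Then LRU is strictly better than $\A$: no bijection $\pi:\J^f_\A\to\J^f_\LRU$ satisfies $\A(\R)\le\LRU(\pi(\R))$ for all $\R$.
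\end{theorem}

\begin{proof}
Fix the shape of $hc$. The replacement reduces the number of pages in some block $gc$, where $g$ is a suffix of $h$. Thus $g$ contains $y$ and not $x$, so $\last_h(y)>\last_h(x)$. No history is longer than $h$, so we may begin the process of Theorem~\ref{thm:main} by exchanging $x$ for $y$ in $C_\A(h)$.

All fetches in $h$ are complete, and $D_t(hc')=[c']$ for the last column $t$, because $\tau\ge2$. Hence $hc'\in F(C')\setminus F(C_\A)$. Its only preimage under $\Phi$ is $hc$, which is not local. So LRU has strictly more local schedules of this shape than $\A$, and at least as many of every other shape. Apply Lemma~\ref{lem:count}.
\end{proof}

\head{Example.}
Let $k\ge\max\{3,p\}$ and $|U|>k$. We separate LRU from First-In-First-Out (FIFO). Put $w_0=k-p+1$ and $w_1=(k-2)\tau+4$, and take the admissible function
\[
f(w)=\min\Bigl\{w+p-1,\;k+\frac{w-w_0}{w_1-w_0}\Bigr\}.
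\]
It satisfies $f(w)\ge\min\{w,k\}$, and $f(w)\ge k+1$ exactly when $w\ge w_1$. Give every core the sequence $(a_1a_2a_3)(a_3\cdots a_k)(a_1a_{k+1})$. Each row of the schedule under FIFO is then
\[
a_1^\tau\,a_2^\tau\,a_3^{\tau+1}\,a_4^\tau\cdots a_k^\tau\,a_1\,a_{k+1}^\tau,
\]
where $a_4^\tau\cdots a_k^\tau$ is empty if $k=3$. FIFO ends up holding $x=a_2$ and not $y=a_1$. If we append $a_1$ to every row, the shortest block with all $k+1$ pages has $w_1$ columns, so the table is local. If we append $a_2$, the block from the last $a_3$ to the end has $k+1$ pages in $w_1-1$ columns. Thus Theorem~\ref{thm:strict} applies.

\subsection{One core with locality on inputs}

For one core, the same exchange works with the original definition of locality. The non-strict statement below is due to Angelopoulos and Schweitzer~\cite{AS13}.

\begin{theorem}\label{thm:single}
For $p=1$, every deterministic lazy $\A$ satisfies $\LRU\preceq^f\A$. Moreover, $\LRU\prec^f\A$ if $\A$ holds $x$ and not $y$ after some request sequence $h$ with $hy\in\I^f$ and $hx\notin\I^f$.
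\end{theorem}

\begin{proof}
Regard the input itself as a one-row table, and let $C_\A(h)$ be the cache after the requests $h$, so that $C_\LRU=L$. A miss of a rule $C$ on $S$ is a position $s$ whose page is not in $C(S_{<s})$. Fix $n$ and $q$, and now let $F(C)$ be the set of consistent inputs of length $n$ with at most $q$ misses.

Lemma~\ref{lem:exchange} remains true. Indeed, an input in $F(C)\setminus F(C')$ has the form $hxu$ and has exactly $q$ misses under $C$. Its image $hy\rho(u)$ is consistent by Lemma~\ref{lem:local}. By~\eqref{eq:list}, the image has $q$ misses under $C'$ and $q+1$ under $C$. Repeated exchanges give $|F(C_\A)|\le|F(L)|$. An input with $n$ requests and $j$ misses costs $n+(\tau-1)j$, so Lemma~\ref{lem:count} gives the first claim.

For the second, let $n$ be the length of $hy$ and let $q$ be the number of misses of $\A$ on $h$. As in Theorem~\ref{thm:strict}, the first exchange gains $hy$, whose preimage $hx$ is inconsistent.
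\end{proof}

\section{Related work}\label{sec:related}

Cyclic analysis, the total-time cost and the representation of a schedule by repeated requests are taken from Kamali and Xu~\cite{KX21}. They also propose matching inputs through their schedules, and they mention schedules as a basis for locality. Their definition of $\I^f$ and their proof, however, impose locality on the input. Measuring the set of pages used in a window of time goes back to Denning~\cite{Den68}.

The plan of moving an algorithm towards LRU one decision at a time is that of Angelopoulos and Schweitzer~\cite{AS13}, and it is also followed in~\cite{KX21}. Both papers interchange two pages throughout the remaining requests, and need further cases when this destroys locality. Lemma~\ref{lem:local} avoids those cases. Hiller and Vredeveld~\cite{HV09} gave simple single-core optimality proofs for LRU under locality, using stochastic dominance. We claim no new single-core result.

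The recency list is the LRU stack of Mattson et al.~\cite{MGST70}. Our map $\Phi$ amounts to keeping the stack ranks of later entries fixed. Describing requests by rank, and pairing a page held only by $\A$ with one held only by LRU, are devices that appear in Young's version~\cite[Section~6]{You00} of the proof by Koutsoupias and Papadimitriou~\cite{KP00} that LRU is optimal against a diffuse adversary. Here, Lemma~\ref{lem:sched} is what allows these ideas to handle several cores and overlapping fetches.

\section{Conclusions}\label{sec:conclusion}

With two or more cores, locality of the input does not make LRU optimal under cyclic analysis. Locality of the schedule does make it optimal among deterministic lazy algorithms, at the price that each algorithm is evaluated on its own set of local inputs. We leave open whether some natural, nontrivial notion of multicore locality that is independent of the algorithm gives the same conclusion.

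\end{document}
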